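# A Sharp Dependence Threshold for Partial Dimension Reduction in High-Dimensional Partially Linear Multi-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partially linear multi-index model with $p$ standard normal index predictors and $q$ linear predictors whose dependence on them is not modeled. The link is fixed, bounded and Lipschitz, the errors have conditional mean zero, and fourth moments are bounded. Let $\rho<1$ bound the correlation between linear combinations of the linear predictors and functions of the index predictors. Order $p+q$ observations always suffice statistically. We give an explicit threshold $\rho_2<1$, determined by the link, below which they also suffice in polynomial time. Our estimator has the minimax rate if the link has bounded derivatives of all orders and the sample size is polynomial in $p+q$. Above the threshold, for the worst law of the data and a large enough moment bound, estimation solves a testing problem for which low-degree polynomials need $\min(p,q)^{3/2-o(1)}$ observations. Thus the threshold is exact in the low-degree sense. Under sufficiently strong dependence, such a gap occurs for every link of this class, even with independent normal errors.

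KEY WORDS: Computational-statistical gap; Low-degree polynomial; Partial dimension reduction; Partially linear model.

## 1. INTRODUCTION

Partial dimension reduction compresses a vector $X\in\mathbb R^p$ of predictors while leaving a second vector $W\in\mathbb R^q$ intact (Chiaromonte, Cook, and Li 2002). A leading instance is the partially linear multi-index model
$$
Y=\theta^TW+g(\beta^TX)+\epsilon, \tag{1.1}
$$
where $\beta\in\mathbb R^{p\times d}$ has orthonormal columns and $g$ is unknown. From $n$ independent observations we wish to estimate $\theta$, $d$ and $\mathrm{Span}(\beta)$.

For fixed $p$ and $q$, the model has been treated by joint optimization (Carroll et al. 1997), by multivariate smoothing (Xia and Härdle 2006), and by imposing an index structure on $W$ (Wang et al. 2010). Feng, Wen, Yu, and Zhu (2013) sought a method that is computed from moments and needs no model for $W$. They left open the construction of an efficient algorithm for high-dimensional $W$.

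Their method dichotomizes $W$, and dependence between $W$ and $X$ is an obstacle to it even when $q=1$. Suppose that $Y=W+g(X_1)+\epsilon$ and that $W$ is $X_2$ plus independent normal noise. Then $E(Y\mid X,W\le t)$ is strictly increasing in $X_2$, so the inclusion in their Proposition 1 fails. Difficulties with related predictors were also reported by Li et al. (2019).

Without $W$, the high-dimensional problem is well understood for normal $X$. The sample size needed by efficient procedures is governed by the generative exponent (Damian et al. 2024) and the generative leap (Damian, Lee, and Bruna 2025); see also Latourelle-Vigeant and Misiakiewicz (2026). These results do not cover (1.1), because the law of $(X,W)$ is unspecified. One could regress $W$ out and apply a learner that tolerates adversarial errors (Diakonikolas et al. 2025). However, the regression introduces an error of constant size, so that guarantee does not give consistency.

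In this article, we determine how much dependence can be tolerated. We take $X$ standard normal and $g$ fixed, bounded and Lipschitz, and we assume bounded fourth moments and $E(\epsilon\mid X,W)=0$. No sparsity is assumed. Dependence is measured by a maximal correlation $\rho$, and the Hermite expansion of $g$ defines explicit thresholds $\rho_1\le\rho_2\le\cdots<1$ that tend to one.

* If $\rho<\rho_2$, a polynomial-time estimator succeeds with $O(p+q)$ observations. If $\rho<\rho_k$ with $k\ge3$, then $O(p^{k/2+\eta}+q)$ observations suffice for any $\eta>0$ (Theorem 1).
* If $\rho>\rho_2$, there are laws for which $\min(p,q)^{3/2-o(1)}$ observations are needed in the low-degree sense (Theorem 2), although $O(p+q)$ suffice without a limit on computation.
* As $\rho\to1$ and $q$ grows as a power of $p$, the exponent of $p$ needed in that sense is unbounded, even with independent normal errors (Theorem 3).

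The lower bounds apply to links such as $\tanh$, for which ordinary least squares recovers the index when $W$ is absent. The difficulty is therefore created by the linear part of the model.

Section 2 derives the thresholds and the basic step of the estimator. Section 3 completes the estimator and gives its guarantees. Section 4 contains the lower bounds, Section 5 an example, and Section 6 the remaining questions. Proofs are in the Appendix.

## 2. PARTIAL RESIDUAL-MOMENT ESTIMATION

### 2.1 Theoretical Development

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the $L^2$ norm of a random variable or the operator norm of a matrix. The link $g$, its dimension $d$, and the constants $L$ and $\rho<1$ are fixed, while $n$, $p$ and $q$ vary. Our conditions are as follows.

(a) $X\sim N(0,I_p)$. The link $g$ is bounded and Lipschitz, and there is no direction along which it is constant.

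(b) $EW=0$, the matrix $\Sigma_W=\mathrm{cov}(W)$ is nonsingular, and $\|v^TW\|_4\le L\|v^TW\|$ for all $v$. Also $E(\epsilon\mid X,W)=0$ and $E(\epsilon^4\mid X,W)\le L^4$.

(c) $\|E(v^TW\mid X)\|\le\rho\|v^TW\|$ for all $v$.

Condition (c) says that $E\,\mathrm{cov}(W\mid X)\succeq(1-\rho^2)\Sigma_W$. It quantifies the identification condition of Robinson (1988), and it imposes no smoothness on $E(W\mid X)$.

For a subspace $V\subseteq\mathbb R^p$ with projection $P_V$, let $X_V$ and $X_\perp$ be orthonormal coordinates of $X$ in $V$ and $V^\perp$. Put
$$
G=g(\beta^TX),\quad G_V=E(G\mid X_V),\quad D(V)=\|G-G_V\|,\quad \Gamma_V=\beta^T(I-P_V)\beta .
$$
The unexplained signal $G-G_V$ has a description that is free of $p$. Let $U,Z$ be independent $N(0,I_d)$ vectors. For symmetric $\Gamma\ne0$ with $0\preceq\Gamma\preceq I_d$, let $g_\Gamma(U,Z)$ be $g\{(I-\Gamma)^{1/2}U+\Gamma^{1/2}Z\}$ minus its conditional mean given $U$. Let $\Pi_k$ project onto polynomials of degree at most $k$ in $Z$ whose coefficients are functions of $U$. Define
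$$
r_k(\Gamma)=\frac{\|\Pi_kg_\Gamma\|}{\|g_\Gamma\|},\qquad r_k=\inf_\Gamma r_k(\Gamma),\qquad \rho_k^2=\frac{2r_k}{1+r_k}. \tag{2.1}
$$
Thus $r_k(\Gamma_V)^2$ is the fraction of $D(V)^2$ carried by terms of degree at most $k$ in $X_\perp$. Lemma 1 in the Appendix shows that $\rho_k<1$ and $\rho_k\to1$.

Regressing on $W$ distorts the unexplained signal. The following variant of Wielandt's inequality limits the distortion.

**Proposition 1.** *Assume (a)–(c). Let $\mathcal H$ be a finite-dimensional space of square-integrable functions of $X$. Let $\gamma'$ be the residual of $G$ after projection onto $\mathcal H$, and $e$ its residual after projection onto $\mathcal H+\{v^TW:v\in\mathbb R^q\}$. Then*
$$
\big\|E(e\mid X)-(1-\rho^2/2)\gamma'\big\|\le(\rho^2/2)\|\gamma'\| .
$$

The signal is therefore rotated through an angle whose sine is at most $\rho^2/(2-\rho^2)$. If this is less than $r_k$, which is equivalent to $\rho<\rho_k$, some component of degree at most $k$ must survive.

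### 2.2 A Discussion on Implementation

Let $h_\alpha$ denote the orthonormal Hermite polynomials. Let $H_j(x)$ be the symmetric tensor with $\langle H_j(x),u^{\otimes j}\rangle=h_j(u^Tx)$ for unit $u$. We regard a tensor as a matrix whose rows are indexed by its first mode.

For a resolution $\delta\in(0,1)$, Lemma 2 supplies a space $\mathcal H(V,\delta)$ of trigonometric polynomials in $X_V$ that approximates $G_V$ to within $\delta$. An enlargement of order $k'$ consists of two steps. Each uses fresh observations.

*Step 1.* Regress $Y$ on $W$ and $\mathcal H(V,\delta)$ by least squares. Let $R=Y-\hat\theta^TW-\hat h(X_V)$.

*Step 2.* Put $\omega_\alpha=Rh_\alpha(X_V)$, clipped to $[-B,B]$ if $k'\ge2$. Place the blocks $\omega_\alpha H_j(X_\perp)$ side by side, for $|\alpha|\le\ell$ and $1\le j\le k'$. Let $\hat T_1,\hat T_2$ be the averages of this matrix over two independent subsamples. Form $V^+$ by adding to $V$ the $s$ leading eigenvectors of
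$$
\hat M=(\hat T_1\hat T_2^T+\hat T_2\hat T_1^T)/2 .
$$
If $\dim V^\perp\le s$, take $V^+=\mathbb R^p$.

Residual second moments go back to Li (1992). The idea of repeatedly enlarging a subspace is taken from Diakonikolas et al. (2025) and Damian, Lee, and Bruna (2025), and the latter also use products of independent unfolded Hermite tensors. Here the moments are biased by $W$, and the added directions need not lie in $\mathrm{Span}(\beta)$. Proposition 1 ensures that they nevertheless make progress.

Let $T$ have the blocks $E\{e\,h_\alpha(X_V)H_j(X_\perp)\}$, with $e$ as in Proposition 1 for $\mathcal H=\mathcal H(V,\delta)$.

**Proposition 2.** *Assume (a)–(c) and $\rho<\rho_k$. There are integers $\ell,s$ and a number $\vartheta<1$, depending only on $(g,\rho,k)$, with the following property. Suppose that $D(V)\ge2s\delta$, that $k'\le k$ and $r_{k'}(\Gamma_V)\ge r_k$, and that*
$$
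\|\hat M-TT^T\|\le\delta\{D(V)+\delta\}. \tag{2.2}
$$
*Then $D(V^+)\le\vartheta D(V)$.*

## 3. DIMENSION DETERMINATION AND RATE OF CONVERGENCE

The superfluous directions are removed by a third step.

*Step 3.* Repeat Step 1. For a function $h$, let $\Lambda(h)=\sum_{j=1}^{\ell}C_jC_j^T$, where $C_j=E\{hH_j(X)\}$. Return $\hat\theta$, the span $\hat V$ of the eigenvectors of $\Lambda(\hat h)$ with eigenvalues above $\sqrt\delta$, and $\hat d=\dim\hat V$.

A *cycle* consists of a fixed number of enlargements followed by Step 3, with its observations divided equally among the subsamples. The first cycle starts from $V=\{0\}$, has order $k$ and a small constant resolution $\delta_0$, and uses half of the data.

For a smooth link we add cycles $i=1,\dots,I$ of order one. Cycle $i$ starts from the preceding output, has resolution $2^{-i}\delta_0$, and uses $\lfloor2^{i-I-2}n\rfloor$ observations. Here $I$ is the largest integer with $2^{-I}\delta_0\ge C_1\{(p+q+n^\eta)/n\}^{1/2}$, and no cycle is added if $I<1$.

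The dimension of $V$ stays bounded and all Gaussian integrals have closed forms. The running time is thus polynomial in $n,p,q$. The procedure never evaluates $g$, although its tuning constants depend on $g$. We use the loss
$$
\mathrm{err}=|\Sigma_W^{1/2}(\hat\theta-\theta)|+\|P_{\hat V}-\beta\beta^T\| .
$$

**Theorem 1.** *Assume (a)–(c) with $\rho<\rho_k$, and fix $\tau,\eta\in(0,1)$. Put $n_k=p+q$ if $k\le2$, and $n_k=p^{k/2+\eta}+q$ if $k\ge3$. There are tuning constants and a constant $C$, depending only on $(g,L,\rho,k,\tau,\eta)$, such that each of the following holds with probability at least $1-\tau$ when $n\ge Cn_k$.*

*(i) The first cycle gives $\hat d=d$ and $\mathrm{err}\le\tau$.*

*(ii) If $g$ has bounded derivatives of all orders, the last cycle gives $\hat d=d$ and*
$$
\mathrm{err}\le C\{(p+q+n^\eta)/n\}^{1/2}.
$$

Since $\rho_k\to1$, the theorem gives a polynomial-time estimator for every fixed $\rho<1$.

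## 4. LOWER BOUNDS

We first record what is possible without a limit on computation.

**Proposition 3.** *Let $g$ be known. Under (a)–(c), for every $\rho<1$ and $\tau>0$, some estimator has $\mathrm{err}\le\tau$ with probability at least $1-\tau$ once $n\ge C(p+q)$. Conversely, if $L\ge2$ and $p>d$, the minimax expected loss is at least $c\min[1,\{(p+q)/n\}^{1/2}]$.*

Hence Theorem 1(ii) has the optimal rate when $n\le(p+q)^{1/\eta}$, where $\eta$ may be arbitrarily small.

Our computational bounds use the low-degree framework (Hopkins 2018; Kunisky, Wein, and Bandeira 2022). Consider a sequence, indexed by $m$, of priors on laws satisfying (1.1). Under $P$, a law is drawn from the prior and the observations are drawn from that law. We call the sequence *$\kappa$-hard* if there are reference laws $Q$ with two properties.

(H1) For each $\eta>0$ there is $c>0$ such that, uniformly over $n\le m^{\kappa-\eta}$ and polynomials $F$ of degree at most $m^c$ in the $n$ observations,
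$$
|E_PF-E_QF|\le o(1)\{\mathrm{var}_Q(F)\}^{1/2}.
$$

(H2) There is $\tau_0>0$ for which the following holds. Any estimator of $\theta$ alone, or of $\mathrm{Span}(\beta)$ alone, whose term in the loss is at most $\tau_0$ with probability at least $1/2$ under $P$, yields a test of $Q$ against $P$ with level $o(1)$ and power at least $1/2-o(1)$. The conversion takes polynomial time and $m$ further observations.

Thus an estimator using at most $m^{\kappa-\eta}$ observations would solve a testing problem on which all low-degree polynomials fail. This is the same kind of evidence as in Damian, Lee, and Bruna (2025). Its extension to all polynomial-time algorithms is conjectural, and exceptions are known for some noiseless problems (Zadik et al. 2022).

**Theorem 2.** *Let $g$ satisfy (a) and let $\rho_2<\rho<1$. There is $L=L(g,\rho)$ such that, for any $p\ge d(m+1)$ and $q\ge m$, some sequence of priors on laws with link $g$ satisfying (a)–(c) is $3/2$-hard. Under these laws $Y$ is binary and is independent of $X$ given $(\beta^TX,W)$.*

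The construction makes the rotation in Proposition 1 nearly extremal. That alone is not enough, because the dependence of $W$ on $X$ could itself reveal $\beta$. We prevent this by giving $W$ the same linear dependence on $X$ in every candidate direction.

**Theorem 3.** *Let $g$ satisfy (a) and let $J\ge1$ be an integer. There are $\rho<1$, $L$, and a $(J+1/2)$-hard sequence of priors on laws with link $g$ satisfying (a)–(c), with $p=dm$ and $q\asymp m^J$, under which $\epsilon\sim N(0,1)$ is independent of $(X,W)$.*

In the low-degree sense, therefore, no single exponent $A$ makes $O(p^A+q)$ observations sufficient for all $\rho<1$.

## 5. AN EXAMPLE

Let $d=1$ and $g(z)=\sin(\omega z)$ with $\omega>0$. Put $t=\omega^2\Gamma$ and $a=E\cos^2\{\omega(1-\Gamma)^{1/2}U\}$. By the addition formula, the component of $g_\Gamma$ of degree $j\ge1$ in $Z$ has squared norm $ae^{-t}t^j/j!$ for odd $j$, and $(1-a)e^{-t}t^j/j!$ for even $j$. Hence
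$$
r_2(\Gamma)^2=\frac{at+(1-a)t^2/2}{a\sinh t+(1-a)(\cosh t-1)}\ge\frac t{\sinh t}\ge\frac{\omega^2}{\sinh\omega^2}.
$$
The first inequality uses $t/2\ge\tanh(t/2)$, and both are equalities at $\Gamma=1$. Therefore
$$
\rho_2^2=\frac{2\omega}{\omega+(\sinh\omega^2)^{1/2}},
$$
which is about $0.960$, $0.554$ and $0.090$ for $\omega=1,2,3$.

With $x=\omega^2$, the same argument gives
$$
r_3^2\ge\min\Big\{\frac{x+x^3/6}{\sinh x},\ \frac{x^2/2}{\cosh x-1}\Big\},
$$
so $\rho_3^2>0.71$ when $\omega=2$. Thus for $g(z)=\sin2z$ and $q\asymp p$, order $p$ observations suffice when $\rho^2<0.553$. When $0.554<\rho^2<0.71$ and $L$ is large, the upper and lower bounds meet at the exponent $3/2$.

## 6. FURTHER DISCUSSION

The threshold $\rho_2$ is exact for errors with conditional mean zero. For independent errors, Theorems 1 and 3 only locate the transition in $[\rho_2,1)$. We do not treat $\rho=\rho_2$, and we do not claim that $\rho_k$ is sharp for $k\ge3$. The lower bounds concern the worst law of $W$, and a particular strongly dependent design may be much easier.

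The estimator was designed to reach the threshold, and its constants may be large. Data-driven tuning and nonnormal $X$ remain to be studied.

## APPENDIX

Constants $c,C$ do not depend on $n,p,q,m$. Least squares is equivariant, so in proving upper bounds we take $\Sigma_W=I$. For a function $f$ of $X$, condition (c) gives $|E(fv^TW)|\le\rho|v|\,\|f\|$, and hence
$$
\|v^TW+f\|^2\ge(1-\rho)(|v|^2+\|f\|^2). \tag{A.1}
$$

### Two Preliminary Lemmas

**Lemma 1.** *Under (a), the following hold with constants depending only on $g$.*

*(i) There are $\ell_0$ and $\lambda_0>0$ such that, for $\ell\ge\ell_0$, the matrix $\Lambda(G)$ has column space $\mathrm{Span}(\beta)$ and nonzero eigenvalues at least $\lambda_0$. Moreover $\lambda_0\|\Gamma_V\|\le D(V)^2\le C\|\Gamma_V\|$.*

*(ii) The part of $G-G_V$ of total Hermite degree above $\ell$ has norm at most $\varepsilon_\ell D(V)$, where $\varepsilon_\ell\to0$.*

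*(iii) We have $r_k<1$ and $r_k\to1$. Also $r_1(\Gamma)\to1$ as $\Gamma\to0$.*

*Proof.* If $c_j$ are the Hermite tensors of $g$, those of $G$ are $C_j=\beta^{\otimes j}c_j$, and those of $G_V$ are $P_V^{\otimes j}C_j$. If $v^Tc_j=0$ for all $j\ge1$, then $g$ is constant along $v$. So $\sum_{1\le j\le\ell}c_jc_j^T$ is positive definite for large $\ell$. This proves the first claim, and
$$
D(V)^2=\sum_j\big(|C_j|^2-|P_V^{\otimes j}C_j|^2\big)\ge\mathrm{tr}\{(I-P_V)\Lambda(G)\}\ge\lambda_0\|\Gamma_V\| .
$$
The Gaussian Poincaré inequality, applied given $X_V$, yields
$$
E\,\mathrm{var}\{f(\beta^TX)\mid X_V\}\le\|\Gamma_V\|\,E|\nabla f|^2 .
$$
Taking $f=g$ completes (i). Taking $f=g_{>\ell}$, the part of $g$ of degree above $\ell$, gives (ii), because conditioning on $X_V$ preserves degree and $E|\nabla g_{>\ell}|^2\to0$.

Every $\Gamma$ equals some $\Gamma_V$ when $p=2d$, so (ii) gives $r_k\ge1-\varepsilon_k$. A bounded nonconstant function is not a polynomial, so $r_k(I)<1$. Finally, expand the polynomial $g-g_{>\ell}$ by Taylor's formula around $(I-\Gamma)^{1/2}U$. This gives
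$$
\|g_\Gamma-\Pi_1g_\Gamma\|\le\varepsilon_\ell\|g_\Gamma\|+C_\ell\|\Gamma\| .
$$
Divide by $\|g_\Gamma\|\ge(\lambda_0\|\Gamma\|)^{1/2}$, let $\Gamma\to0$, and then let $\ell\to\infty$. □

**Lemma 2.** *Let $\dim V\le K$ and $\delta\in(0,1)$. There are $N=N(g,K,\delta)\ge1$ and a space $\mathcal H(V,\delta)$ with an orthonormal basis $\psi$ such that*
$$
E|\psi|^2\le N,\qquad|\psi|^2\le CN/\delta^2 .
$$
*Some $h^\circ$ in this space satisfies $\|h^\circ-G_V\|\le\delta$ and $|h^\circ|\le C\sqrt N$. If $g$ has bounded derivatives of all orders, then for each $\eta>0$ we may take $N\le C_{K,\eta}\delta^{-\eta}$.*

*Proof.* As a function of $X_V$, $G_V$ inherits the bounds on $g$ and its derivatives. Suppose that derivatives up to order $a$ are bounded; $a=1$ is always allowed. Multiply $G_V$ by a smooth cutoff that equals one on the cube of half-width $A$ and vanishes outside that of half-width $A+1$, and extend it periodically. For $A=C\{\log(2/\delta)\}^{1/2}$, this changes it by at most $\delta/4$ in Gaussian norm.

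The periodized normal density is bounded. By Parseval's identity, dropping frequencies above $\Omega$ therefore costs at most $CA^{K/2}\Omega^{-a}$. This is at most $\delta/4$ for $\Omega=C(A^{K/2}/\delta)^{1/a}$.

We have obtained an approximation $w^T\phi$, where $\phi$ lists at most $N=C(A\Omega)^K$ sines and cosines, and $|w|\le2\|g\|_\infty$. Project $w$ onto the eigenvectors of $E\phi\phi^T$ with eigenvalues at least $\{\delta/(4\|g\|_\infty)\}^2$. This costs at most $\delta/2$ and defines $h^\circ$. The corresponding normalized eigenfunctions form $\psi$, and the bounds follow from $|\phi|^2\le N$. For the last claim, take $a$ large. □

### Proof of Proposition 1

Write $e=\gamma'-f$, where $f=v^TW-P_{\mathcal H}(v^TW)$ is the projection of $\gamma'$ onto the space of all variables of this form. Put $u=E(f\mid X)$. By (c),
$$
\|f-u\|^2=\|v^TW-E(v^TW\mid X)\|^2\ge(1-\rho^2)\|v^TW\|^2\ge(1-\rho^2)\|f\|^2 .
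$$
Hence $\|u\|^2\le\rho^2\|f\|^2=\rho^2\langle f,\gamma'\rangle=\rho^2\langle u,\gamma'\rangle$. Completing the square gives $\|u-\rho^2\gamma'/2\|\le\rho^2\|\gamma'\|/2$. Since $E(e\mid X)=\gamma'-u$, the result follows. □

### Proof of Proposition 2

Define $c>0$ by $3c=(1-\rho^2/2)r_k-\rho^2/2$. Choose $\ell\ge\ell_0$ with $\varepsilon_\ell\le c$, and choose $s\ge24k^2d/c^2$. Write $D=D(V)$ and $\gamma=G-G_V$. We may assume that $\dim V^\perp>s$.

Let $\gamma_0$ be the part of $\gamma$ of degree at most $\ell$ in $X_V$ and degree between $1$ and $k'$ in $X_\perp$. By Lemma 1(ii),
$$
\|\gamma_0\|\ge(r_k-c)D\ge2cD .
$$
Let $A$ hold the Hermite coefficients of $\pi=\gamma_0/\|\gamma_0\|$, arranged like $T$. Then $|A|=1$, and the columns of $A$ lie in the span of $(I-P_V)\beta$, which has dimension at most $d$.

The difference $\gamma'-\gamma$ is a function of $X_V$, so it is orthogonal to $\pi$. Also $\|e\|\le\|\gamma'\|\le D+\delta$. Proposition 1 gives
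$$
\langle T,A\rangle=\langle e,\pi\rangle\ge(1-\rho^2/2)(r_k-c)D-(\rho^2/2)(D+\delta)\ge cD .
$$

By Bessel's inequality $|T|\le2D$, so the $(s+1)$th eigenvalue of $TT^T$ is at most $4D^2/s$. The right side of (2.2) is at most $D^2/s$. If $P$ projects onto the added directions, Weyl's inequality gives $\|(I-P)T\|^2\le6D^2/s$.

Let $A^+$ be obtained by applying $P$ to every mode of every block of $A$. Expand $A-A^+$ as a telescoping sum over the modes. The blocks of $T$ and $A$ are symmetric, so in each term the factor $I-P$ can be moved to the first mode. Thus
$$
\langle T,A-A^+\rangle=\sum_{i\le k'}\langle(I-P)T,A_i\rangle,
$$
where each $A_i$ has rank at most $d$ and $|A_i|\le1$. The sum is at most $k(6d/s)^{1/2}D\le cD/2$. It follows that $\langle T,A^+\rangle\ge cD/2$, and so $|A^+|\ge c/4$.

Now $A^+$ holds the coefficients of $E(\pi\mid X_{V^+})$, and this conditioning preserves the degrees in $X_V$ and $X_\perp$. Therefore
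$$
\|E(\gamma\mid X_{V^+})\|\ge|A^+|\,\|\gamma_0\|\ge c^2D/2,
$$
which gives $D(V^+)^2\le(1-c^4/4)D^2$. □

### Proof of Theorem 1

We use two published inequalities. First, under (b), the second moment matrix of $n'$ copies of $W$ satisfies
$$
\hat\Sigma_W\succeq\big[1-7L^2\{(q+2x)/n'\}^{1/2}\big]I \tag{A.2}
$$
with probability at least $1-2e^{-x}$ (Oliveira 2013, theorem 3.1). Second, a sum $S=\sum S_i$ of independent centered $d_1\times d_2$ matrices satisfies
$$
E\|S\|^2\le C\log^2(d_1+d_2)\big\{\|ESS^T\|+\|ES^TS\|+E\max_i\|S_i\|^2\big\} \tag{A.3}
$$
(Tropp 2016, theorem I).

**Lemma 3.** *Suppose that $\dim V\le K$, $D(V)\le K\delta$ and $N\le K/\delta$, and that each subsample has size $n'$. Constants below may depend on $K$.*

*(i) Except with probability $C(q+N^2)/(n'\delta^2)$, Step 1 gives $\|R-\epsilon-e\|\le\delta/10$ and $\|R\|_4\le C$. These norms are taken over a new observation.*

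*(ii) Given this event, if $k'=1$, then (2.2) fails with probability at most $Cp/(n'\delta^2)$.*

*(iii) Given this event, if $k'=k\ge2$, $\delta$ is fixed and $B$ is a large constant, then (2.2) fails with a probability that tends to zero uniformly as $n'/n_k\to\infty$.*

*Proof.* (i) Put $\Phi=(W,\psi)$. By (A.1), $(1-\rho)I\preceq E\Phi\Phi^T\preceq2I$. We have $E|W|^4\le L^4q^2$ and $E|\psi|^4\le CN^2/\delta^2$. So the mean squared Frobenius errors of the $\psi\psi^T$ and $W\psi^T$ blocks of the sample Gram matrix are at most $CN^2/(n'\delta^2)$ and $CqN/(n'\delta)\le Cq/(n'\delta^2)$. Apply (A.2) with $x$ a small multiple of $n'$. With the stated probability, the sample Gram matrix is then at least $(1-\rho)I/2$.

Write $e=G-v^TW-h$. Since $\|e\|\le C\delta$, (A.1) gives $|v|+\|h-h^\circ\|\le C\delta$. Apply $\|f\|_4^2\le\|f\|_\infty\|f\|$ to $G-h^\circ$ and to $h-h^\circ$. This gives $\|e\|_4^2\le C\sqrt N\delta\le C$.

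The vector $\Phi(\epsilon+e)$ has mean zero, and
$$
E|\Phi|^2(\epsilon+e)^2\le L^2(q+N)+C(q+N/\delta)\sqrt N\delta\le C(q+N^2).
$$
By Chebyshev's inequality, the fitted coefficients are within $\delta/20$ of their population values with the stated probability. This gives the bound in $L^2$. The bound in $L^4$ follows as it did for $e$.

(ii) Replacing $e$ by $R$ changes $T$ by at most $\delta/10$ in Frobenius norm, by Bessel's inequality and $E(\epsilon\mid X)=0$. Each $\hat T_i$ has total variance at most
$$
\sum_\alpha E\{R^2h_\alpha(X_V)^2|X_\perp|^2\}/n'\le Cp/n'.
$$
So $|\hat T_i-T|\le\delta/5$ with the stated probability. As $|T|\le D(V)+\delta$, the left side of (2.2) is then at most half of its right side.

(iii) Clipping changes the mean of $\hat T_i$ by a matrix of squared Frobenius norm at most $\sum_\alpha E|Rh_\alpha|^3/B\le C/B$. For large $B$, this mean $\bar T$ satisfies $|\bar T-T|\le\delta/5$. It remains to show that $\|\hat M-\bar T\bar T^T\|\to0$ in probability. There are boundedly many blocks, so let $\hat T_i$ and $\bar T$ now refer to one block $\Xi=\omega H_j(X_\perp)$, with $|\omega|\le B$.

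For $j=1$, use Chebyshev's inequality. For $j=2$, the variable $\omega h_2(u^TX_\perp)$ is uniformly subexponential over unit $u$. Bernstein's inequality and a $1/4$-net give $\|\hat T_i-\bar T\|\to0$ when $n'/p\to\infty$.

Let $j\ge3$. Every tensor $A$ satisfies $E\langle\Xi,A\rangle^2\le B^2|A|^2$. Hence, for a fixed matrix $F$,
$$
\|E(\Xi F)(\Xi F)^T\|\le B^2|F|^2,\qquad\|E(\Xi F)^T(\Xi F)\|\le B^2p\|F\|^2 .
$$
Gaussian hypercontractivity gives $E\max_{i\le n'}|\Xi_iF|^2\le Cp|F|^2\log^jn'$. Let $\lesssim$ ignore constants and powers of $\log n'$. For $n'\ge p$, (A.3) yields
$$
E\|(\hat T_i-\bar T)F\|^2\lesssim(|F|^2+p\|F\|^2)/n'. \tag{A.4}
$$
Taking $F=I$ shows that $E\|\hat T_2\|^2\lesssim1+p^{j-1}/n'$. Also $E|\hat T_2|^2\lesssim1+p^j/n'$. Now write
$$
\hat T_1\hat T_2^T-\bar T\bar T^T=(\hat T_1-\bar T)\hat T_2^T+\bar T(\hat T_2-\bar T)^T .
$$
Apply (A.4) conditionally with $F=\hat T_2^T$, and again with $F=\bar T^T$. The mean squared operator norm is $\lesssim p/n'+p^j/n'^2$. When $n'\ge p^{k/2+\eta}$, this is bounded by a negative power of $n'$. □

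We now prove the theorem. Consider a cycle that starts with $D(V)\le K\delta$ and makes $t$ enlargements, where $\vartheta^tK\le2s$. Suppose that $r_{k'}(\Gamma_V)\ge r_k$ throughout, whenever $\Gamma_V\neq0$, and that the conclusions of Lemma 3 hold at every step. Since $D(V)$ never increases, Proposition 2 shows that $D(V)\le2s\delta$ before Step 3. Then
$$
\|(\hat\theta-\theta)^TW+\hat h-G\|=\|R-\epsilon\|\le(2s+2)\delta .
$$
By (A.1), $|\hat\theta-\theta|+\|\hat h-G\|\le C\delta$. By Bessel's inequality, $\|\Lambda(\hat h)-\Lambda(G)\|\le C\delta$. For small $\delta$, Lemma 1(i) and the Weyl and Davis–Kahan inequalities give
$$
\hat d=d,\qquad\mathrm{err}\le C_0\delta,\qquad D(\hat V)\le C_0\delta . \tag{A.5}
$$
Neither $C_0$ nor the required smallness of $\delta$ depends on $K$ or $t$.

For part (i), fix a small $\delta_0\le\tau/C_0$. The first cycle has $k'=k$, and $D(V)/\delta_0$, $t$, $\dim V$ and $N$ are bounded. Apply Lemma 3 at each step, conditionally on the earlier subsamples. A union bound gives (A.5) with probability at least $1-\tau/2$ when $n\ge Cn_k$.

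For part (ii), use Lemma 1(i) and (iii) to choose $\delta_0$ so small that $0<D(V)\le C_0\delta_0$ implies $r_1(\Gamma_V)\ge r_k$. Cycle $i$ has resolution $\delta_i=2^{-i}\delta_0$ and starts with $D(V)\le2C_0\delta_i$. So one value of $t$ serves for all these cycles, and $\dim V\le d+ts$.

Since $\delta_i\ge n^{-1/2}$, Lemma 2 gives $N\le C/\delta_i$ and $N^2\le Cn^\eta$. By Lemma 3(i) and (ii), the total failure probability is at most
$$
\sum_{i\le I}\frac{C(p+q+n^\eta)}{2^{i-I}n\,4^{I-i}\delta_I^2}\le\frac C{C_1^2},
$$
which is below $\tau/2$ for large $C_1$. The last resolution used is at most $2C_1\{(p+q+n^\eta)/n\}^{1/2}$, also when no cycle is added. Now apply (A.5). □

### Proof of Proposition 3

On half of the data, let $\theta_0$ be the least squares coefficient of $Y$ on $W$. The quantity $|\hat\Sigma_W^{1/2}(\theta_0-\theta)|^2$ is at most the sample mean of $(G+\epsilon)^2$. By (A.2), with high probability the set $\Theta=\{\theta':|\hat\Sigma_W^{1/2}(\theta'-\theta_0)|\le C\}$ contains $\theta$ and has bounded diameter.

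On the other half, minimize the mean of $\mathsf h\{Y-\theta'^TW-g(\beta'^TX)\}$ over $\theta'\in\Theta$ and orthonormal $\beta'$. Here $\mathsf h(x)=x^2-(|x|-B)_+^2$, which is $2B$-Lipschitz and within $x^4/B^2$ of $x^2$.

The linear forms $(\theta'-\theta)^TW$ have Rademacher complexity $O(\sqrt{q/n})$. The vector contraction inequality (Maurer 2016) bounds the complexity of the functions $g(\beta'^TX)$ by a constant times the sum of the complexities of the $d$ coordinates of $\beta'^TX$, which is $O(\sqrt{p/n})$. Symmetrization and contraction therefore give, with high probability,
$$
\|(\hat\theta-\theta)^TW+g(\hat\beta^TX)-G\|^2\le C\big[B^{-2}+B\{(p+q)/n\}^{1/2}\big].
$$
By (A.1) and Lemma 1(i), the left side is at least $c\,\mathrm{err}^2$. Choose $B$ large, and then $n/(p+q)$ large.

For the converse, take $X,W,\epsilon$ independent and standard normal. Vary $\theta$, and tilt the first column of $\beta$ slightly in the $p-d$ orthogonal directions. In this family of dimension $p-d+q$, the loss is comparable to Euclidean distance. The Kullback–Leibler divergence of the sample is at most $Cn$ times the squared distance. Assouad's lemma gives the bound. □

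### A Lemma for the Lower Bounds

The next lemma is a two-direction version of a standard calculation for hidden-direction models; see Diakonikolas, Kane, and Stewart (2017) and Damian et al. (2024).

**Lemma 4.** *Fix the joint law of a label $\mathcal L$, a vector $w$ and a scalar $w'$, with $E(|w|+|w'|)^r\le(Cr)^{Cr}$ for all $r\ge1$. Suppose that*
$$
E\{h_\alpha(w)h_i(w')\mid\mathcal L\}=0\quad\text{whenever }1\le|\alpha|+Ji\le2J. \tag{A.6}
$$
*Under $P$, draw $b$ and $b'$ independently and uniformly from the unit spheres of $\mathbb R^m$ and $\mathbb R^{m^J}$. Then observe $n$ independent copies of*
$$
\mathcal L,\qquad bw^T+(I-bb^T)\mathcal N,\qquad b'w'+(I-b'b'^T)\mathcal N',
$$
*where $\mathcal N,\mathcal N'$ are independent standard normal arrays. Under $Q$, observe copies of $(\mathcal L,\mathcal N,\mathcal N')$. Then (H1) holds with $\kappa=J+1/2$, for all polynomials in the arrays whose coefficients are square-integrable functions of the labels.*

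*Proof.* Expand a polynomial $F$ of degree at most $D$ in the orthonormal Hermite products $h_A$ of all array entries. By the Cauchy–Schwarz inequality,
$$
|E_PF-E_QF|^2\le\Delta\,\mathrm{var}_Q(F),\qquad\Delta=\sum_{1\le|A|\le D}E\{E_P(h_A\mid\text{labels})^2\}.
$$
For a single column with planted value $z$, the Hermite generating function gives
$$
Eh_A\{bz+(I-bb^T)\mathcal N\}=(|A|!/A!)^{1/2}\,b^Ah_{|A|}(z).
$$
Introduce independent copies $\tilde b,\tilde b'$, and put $x=b^T\tilde b$ and $y=b'^T\tilde b'$. By the multinomial theorem, $1+\Delta$ is the expectation of the terms of total degree at most $D$ in
$$
\Big(\sum_{j,i}\lambda_{ji}x^jy^i\Big)^n,\qquad\lambda_{ji}=\sum_{|\alpha|=j}E\big[E\{h_\alpha(w)h_i(w')\mid\mathcal L\}^2\big].
$$
For $j,i\le D$ we have $0\le Ex^j\le(D/m)^{j/2}$ and $0\le Ey^i\le(D/m^J)^{i/2}$. The moment assumption gives $\lambda_{ji}\le(CD)^{C(j+i)}$ for $j+i\le D$. By (A.6), every nonconstant term has $j+Ji\ge2J+1$. With $a=(CD)^{C+1}m^{-1/2}\le1/2$, it follows that
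$$
1+\Delta\le(1+Ca^{2J+1})^n .
$$
This tends to one if $n\le m^{J+1/2-\eta}$ and $D\le m^c$ with $c$ small. □

### Proof of Theorem 2

We first construct variables $(U,Z,W_0,Y)$ whose law does not depend on $m$, and then embed them.

*Choice of the distortion.* Choose $\Gamma$ such that $r=r_2(\Gamma)$ satisfies $2r/(1+r)<\rho^2$. Put
$$
G=g\{(I-\Gamma)^{1/2}U+\Gamma^{1/2}Z\},\qquad\gamma=g_\Gamma,\qquad\gamma_\infty=\gamma-\Pi_2\gamma .
$$
There is $\lambda\in(0,1)$ with
$$
\frac{\|\gamma-\lambda\gamma_\infty\|^2}{\langle\gamma-\lambda\gamma_\infty,\gamma\rangle}<\rho^2. \tag{A.7}
$$
Indeed, if $r>0$, the choice $\lambda=1/(1+r)$ makes the ratio $2r/(1+r)$. If $r=0$, the ratio is $1-\lambda$.

Given $U$, let $\gamma_A$ be the residual from the Gaussian least squares fit of $\gamma$ by a quadratic in $Z$ on $\{|Z|\le A\}$, extended by zero outside this ball. It is bounded, and it is conditionally orthogonal to all quadratics in $Z$. Since $\gamma$ is bounded, $\gamma_A\to\gamma_\infty$ in conditional $L^2$ as $A\to\infty$, uniformly in $U$. Put
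$$
f=\lambda\gamma_A,\qquad u=\gamma-f,\qquad\mu_0(U)=E(fu\mid U)=\lambda(1-\lambda)E(\gamma_A^2\mid U).
$$

Call $U$ *regular* if $\mu_0(U)\ge1/A$. If $\gamma(U,\cdot)$ is not zero, it is bounded and nonconstant, so $\gamma_\infty(U,\cdot)\ne0$ and $U$ is regular for all large $A$. By dominated convergence, $E(\gamma^2;\text{irregular})\to0$. By (A.7), we can fix $A$ such that
$$
Eu^2+E(\gamma^2;\text{irregular})<\rho^2E(u\gamma;\text{regular}). \tag{A.8}
$$

We now define an auxiliary variable $S$ and a bounded variable $\nu$, and set $W_0=\gamma-\nu$. They will satisfy, given $(U,S)$,
$$
EZ=0,\quad EZZ^T=I,\quad EW_0=0,\quad\mathrm{cov}\{\nu,\pi(Z,W_0)\}=0 \tag{A.9}
$$
for every polynomial $\pi$ of degree at most two.

*Regular values of $U$.* Here $S$ is constant. Let $z_0(U)=E(fuZ\mid U)/\mu_0(U)$, which is bounded. Let $\sigma_0^2(U,Z)$ be $\mu_0(U)$ times the ratio of the uniform density on the unit ball around $z_0(U)$ to the standard normal density. Then $\sigma_0^2$ is bounded, and $fu-\sigma_0^2$ is conditionally orthogonal to $1$ and $Z$. Put
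$$
\varkappa(U)=-E\{fu^2+(f-2u)\sigma_0^2\mid U\}/\mu_0(U).
$$
Given $(U,Z)$, let $\xi$ have the mean-zero law on the roots of $x^2-\varkappa x-\sigma_0^2$. It is bounded, with second moment $\sigma_0^2$ and third moment $\varkappa\sigma_0^2$. Set $\nu=f+\xi$, so that $W_0=u-\xi$.

Given $U$, the variable $\nu$ is orthogonal to quadratics in $Z$. Moreover
$$
E(\nu W_0\mid U,Z)=fu-\sigma_0^2,\qquad E(\nu W_0^2\mid U,Z)=fu^2+(f-2u+\varkappa)\sigma_0^2 .
$$
So $\nu$ is also conditionally orthogonal to $W_0$, $W_0Z$ and $W_0^2$. This proves (A.9). We also have
$$
E(W_0\mid U,Z)=u,\qquad E(W_0^2\mid U)=E(u\gamma\mid U). \tag{A.10}
$$

*Irregular values of $U$.* Represent $Z$ as $\sqrt\chi$ times a uniformly chosen signed column of a Haar orthogonal matrix $O$, where $\chi\sim\chi_d^2$ is independent of these choices. Let $S=(O,\chi^{d/2}e^{-\chi/2})$. The second component is modeled on a known example of generative exponent four; see Damian et al. (2024).

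Given $S$, the variable $\chi$ takes two values $x_-<d<x_+$. By a change of variables, their probabilities are proportional to $1/|x_\pm-d|$. Thus $E(\chi\mid S)=d$, and $Z$ has mean zero and covariance $I$ given $S$. Set $\nu=E(\gamma\mid U,S)$. Then (A.9) holds, and
$$
E(W_0^2\mid U)\le E(\gamma^2\mid U). \tag{A.11}
$$
The ratio $|x_+-d|/|x_--d|$ tends to one as the two points approach $d$, and otherwise both distances stay away from zero. Consequently each atom $z$ of the law of $Z$ given $S$ has probability at least $c/(1+|z|^2)$.

*The response.* The variable $\mu=G-W_0=E(G\mid U)+\nu$ is bounded. Take $L_0>\sup|\mu|$. Given all the preceding variables, let $Y=\pm L_0$ with probabilities $(1\pm\mu/L_0)/2$. Define
$$
a=E(W_0Z\mid U,S),\qquad\sigma^2=E(W_0^2\mid U,S)-|a|^2,\qquad\zeta=(W_0-a^TZ)/\sigma .
$$
Where $\sigma=0$, let $\zeta$ be an independent standard normal variable.

The vector $w=(Z,\zeta)$ has mean zero and covariance $I$ given $(U,S)$. The probabilities of $Y$ are affine in $\nu$, so by (A.9) the same is true given $\mathcal L=(U,S,Y)$.

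For regular $U$, we have $\sigma^2\ge E(\xi^2\mid U)\ge1/A$. For irregular $U$, we have the lower bound on the atoms. In both cases $|\zeta|\le C(1+|Z|)$ where $\sigma>0$. So Lemma 4 applies with $J=1$ and an unused independent normal $w'$.

*The embedding.* Let $(X^\circ,\Xi)$ be the $m\times(d+1)$ array of Lemma 4, so that $X^{\circ T}b=Z$ and $\Xi^Tb=\zeta$. Set
$$
X=(U,\mathrm{vec}\,X^\circ),\qquad W=X^\circ a+\sigma\Xi,\qquad\theta=-b,
$$
and define $\beta$ by $\beta^TX=(I-\Gamma)^{1/2}U+\Gamma^{1/2}X^{\circ T}b$. Then $X$ is standard normal, $\beta^T\beta=I$, and $b^TW=W_0$. Hence $E(Y\mid X,W)=\theta^TW+g(\beta^TX)$, and the law of $Y$ given $(X,W)$ depends only on this mean.

Write $v=v_1b+v_\perp$ with $v_\perp\perp b$. Then
$$
v^TW=v_1W_0+v_\perp^T(X^\circ a+\sigma\Xi),
$$
where $v_\perp^T(X^\circ,\Xi)$ is normal and independent of $(\mathcal L,w)$. The variables $W_0,a,\sigma$ are bounded, and $E(|a|^2+\sigma^2)=EW_0^2$. So (b) holds, with $\Sigma_W=(EW_0^2)I$. Also
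$$
\|E(v^TW\mid X)\|^2=v_1^2\,\|E(W_0\mid U,Z)\|^2+|v_\perp|^2\,E|E(a\mid U,Z)|^2 .
$$
For regular $U$, we have $|a|^2\le E(u^2\mid U)$. For irregular $U$, we have $|a|^2\le E(W_0^2\mid U,S)$. By (A.10) and (A.11), the coefficients of $v_1^2$ and $|v_\perp|^2$ are both at most the left side of (A.8). Its right side is at most $\rho^2EW_0^2$. This proves (c).

For larger $p$ or $q$, append independent standard normal coordinates with zero coefficients, and include them in the label. Define $Q$ by applying the same formulas to the null arrays of Lemma 4. The observations are affine in the arrays given the labels, so (H1) holds with $\kappa=3/2$.

*Verification of (H2).* The block of $\beta\beta^T$ belonging to column $l$ of $X^\circ$ is $\Gamma_{ll}bb^T$, and some $\Gamma_{ll}$ is positive. Also $\theta=-b$. So for small $\tau_0$, an accurate estimate of either parameter yields a unit vector $\hat b$ with $|\hat b^Tb|\ge1/2$.

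For regular $U$, $E(Y\mid U,Z)-E(Y\mid U)=f\ne0$. Hence there are fixed $\alpha$ and $\alpha'\ne0$ with $c_*=E\{Yh_\alpha(U)h_{\alpha'}(Z)\}\ne0$. Average $Yh_\alpha(U)h_{\alpha'}(X^{\circ T}\hat b)$ over $m$ new observations. Conditionally on $\hat b$, and on $b$ under $P$, the average has variance $O(1/m)$. Its mean is zero under $Q$ and $c_*(\hat b^Tb)^{|\alpha'|}$ under $P$. Reject when its absolute value exceeds $|c_*|2^{-|\alpha'|-1}$. □

### Proof of Theorem 3

Let $Z\sim N(0,I_d)$. No function $gh_\alpha$ is a polynomial. Otherwise that polynomial would be divisible by each of the distinct real linear factors of $h_\alpha$, and $g$ would be a bounded polynomial.

Consider the vector space of bounded functions $\varphi(Z)$ that are orthogonal to all polynomials of degree at most $2J$. By the preceding remark, each functional $e_\alpha=E(\varphi gh_\alpha)$ is nonzero on it. A real vector space is not a finite union of proper subspaces. So we can choose $|\varphi|\le1/2$ with $e_\alpha\ne0$ for all $|\alpha|\le J$.

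Let $S=\pm1$ have $E(S\mid Z)=\varphi(Z)$. Given $S$, the vector $Z$ has the standard normal moments up to degree $2J$. Put $a_\alpha(S)=E(gh_\alpha\mid S)=E(gh_\alpha)+e_\alpha S$, and write
$$
g(Z)=\sum_{|\alpha|\le J}a_\alpha(S)h_\alpha(Z)+\sigma(S)\zeta,\qquad E(\zeta^2\mid S)=1 .
$$
Here $\sigma(S)>0$, and given $S$ the variable $\zeta$ is orthogonal to all polynomials in $Z$ of degree at most $J$. Let $Y=a_0(S)+\epsilon$, with $\epsilon$ an independent standard normal variable. Then $\mathcal L=(S,Y)$, $w=Z$ and $w'=\zeta$ satisfy the assumptions of Lemma 4.

Let $X^\circ$ and $\Xi$ be the two arrays of that lemma, and put $X=\mathrm{vec}\,X^\circ$ and $\beta=I_d\otimes b$. Let $F_\alpha(X)$ list the orthonormal Hermite products having degree $\alpha_l$ in column $l$ of $X^\circ$. Then $h_\alpha(Z)=t_\alpha^TF_\alpha(X)$ for a unit vector $t_\alpha$ depending on $b$. Define
$$
W=\big(\{a_\alpha(S)F_\alpha(X)\}_{1\le|\alpha|\le J},\ \sigma(S)\Xi\big),\qquad\theta=-\big(\{t_\alpha\},\,b'\big).
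$$
Then $q\asymp m^J$, $EW=0$, and $\theta^TW+g(\beta^TX)=a_0(S)$. So (1.1) holds with independent normal errors.

For $v=(\{v_\alpha\},v')$, put $x=v'^Tb'$, $v_\perp=v'-xb'$ and $u_\alpha=v_\alpha-xt_\alpha$. Then
$$
v^TW=\sum_\alpha a_\alpha(S)u_\alpha^TF_\alpha(X)+x\{g(Z)-a_0(S)\}+\sigma(S)v_\perp^T\Xi .
$$
Let $\mathsf n^2=\sum|u_\alpha|^2+x^2+|v_\perp|^2$, which is comparable to $|v|^2$. Hypercontractivity gives $\|v^TW\|_4\le C\mathsf n$. Since $\mathrm{var}(S\mid X)\ge3/4$,
$$
E\,\mathrm{var}(v^TW\mid X)\ge\tfrac34\Big(\sum_\alpha e_\alpha^2|u_\alpha|^2+e_0^2x^2\Big)+|v_\perp|^2\min_S\sigma(S)^2\ge c\,\mathsf n^2 .
$$
Hence (b) and (c) hold with $L$ and $\rho<1$ free of $m$, and $\Sigma_W\succeq cI$.

Given the labels, the observations have degree at most $J$ in the arrays. Defining $Q$ from the null arrays, we obtain (H1) with $\kappa=J+1/2$ from Lemma 4. Finally, $t_\alpha=b$ when $|\alpha|=1$, and $E(Y\mid Z)=Eg+e_0\varphi(Z)$ is not constant. The argument for (H2) in the preceding proof therefore applies, with $\Gamma=I$ and without $U$. □
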